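\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y_k}
\newcommand{\Pk}{\mathcal P_k}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[The width of two-layer networks on growing domains]{The width of the two-layer neural network with the $k$-rectified linear unit on growing domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the real line, two-layer ${\rm ReLU}^k$ networks are universal for the supremum norm with weight $(1+|x|^k)^{-1}$. The number of neurons needed for a given error $\varepsilon$ therefore stays bounded as the domain grows. We determine how this number grows on the ball of radius $R$ in $\R^n$, $n\ge2$. It is bounded when $\varepsilon$ is above an explicit threshold, and has order $\log R$ when $\varepsilon$ is below it. For a smooth homogeneous target with positive threshold, its exact order is $\varepsilon^{-2n/(n+2k+1)}\log R$ once $R$ exceeds a power of $1/\varepsilon$. As an application, we find the exact order for the maximum function.
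\end{abstract}

\maketitle

\section{Introduction}

This paper asks how many neurons a two-layer network needs in order to keep a given relative accuracy while its domain grows. Let $k\in\mathbb N$ and ${\rm ReLU}^k(t)=t_+^k=\max(0,t)^k$. We set
\[
\Sigma_N:=\Big\{\sum_{j=1}^Nc_j(a_j\cdot x+b_j)_+^k\,:\,a_j\in\R^n\setminus\{0\},\ b_j,c_j\in\R\Big\},
\qquad H:=\bigcup_N\Sigma_N,
\]
and call $N$ the width. No bound is placed on the parameters. Write $S=S^{n-1}$, and let $B_R$ be the closed ball of radius $R$ about the origin. A function is called \emph{homogeneous} if it is continuous and positively homogeneous of degree $k$. We identify it with its restriction to $S$, and call it smooth if that restriction is $C^\infty$.

Let $\Y(\R^n)$ be the space of real $f\in C(\R^n)$ for which $r^{-k}f(r\theta)$ converges uniformly in $\theta\in S$ as $r\to\infty$. The limit defines a homogeneous function $f_\infty$. We put
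\[
\|f\|_{\Y}:=\sup_{x\in\R^n}\frac{|f(x)|}{1+|x|^k},\qquad
\|f\|_R:=\sup_{x\in B_R}\frac{|f(x)|}{1+|x|^k},
\]
and we study
\[
N_f(\varepsilon,R):=\min\{N\,:\,\|f-g\|_R\le\varepsilon\text{ for some }g\in\Sigma_N\}.
\]

Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS} proved that $H$ is dense in $\Y(\R)$. Thus $N_f(\varepsilon,R)$ is bounded in $R$ when $n=1$. From now on let $n\ge2$. Density then fails for a reason of parity. For homogeneous $F$ and for $f\in\Y(\R^n)$, set
\[
F^\flat(x):=\frac{F(x)+(-1)^kF(-x)}2,\qquad
\delta(f):=\min_p\max_S|f_\infty^\flat-p|,
\]
where $p$ runs over the homogeneous polynomials of degree $k$. Since $t_+^k+(-1)^k(-t)_+^k=t^k$, the seminorm $\delta$ vanishes on $H$. On each ball, however, every $f$ can be approximated. Our first result shows that the obstruction costs exactly a logarithm.

\begin{theorem}\label{thm:A}
Let $f\in\Y(\R^n)$.
\begin{enumerate}
\item If $\varepsilon>\delta(f)$, then $N_f(\varepsilon,R)$ is bounded in $R$.
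\item If $0<\varepsilon<\delta(f)$, then $N_f(\varepsilon,R)\asymp\log R$ as $R\to\infty$, with constants depending on $f$ and $\varepsilon$.
\end{enumerate}
\end{theorem}

The part of $f_\infty$ that violates parity is a superposition of ridge functions with profile $t^k\log|t|$. This profile is in turn a superposition of neurons whose biases are distributed as $db/b$. The lower bound says that every approximating network must likewise place biases at all scales.

Our main result determines the dependence on $\varepsilon$ as well. Put
\[
\gamma_d:=\frac{2d}{d+2k+1}\qquad(d=1,2,\ldots),
\]
so that $\gamma_1=1/(k+1)$.

\begin{theorem}\label{thm:B}
Let $F$ be homogeneous with $\delta(F)>0$. There are $A,\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$ and $R\ge\varepsilon^{-A}$, with constants independent of $\varepsilon$ and $R$.
\begin{enumerate}
\item If $F$ is smooth, then
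\[
N_F(\varepsilon,R)\asymp\varepsilon^{-\gamma_n}\log R.
\]
\item Without any smoothness, $N_F(\varepsilon,R)\gtrsim\varepsilon^{-\gamma_1}\log R$. This order is attained by
\[
F_*(x):=\sum_{j=0}^{k+1}(-1)^j\binom{k+1}{j}(x_1-jx_2)^k\log|x_1-jx_2|.
\]
\end{enumerate}
\end{theorem}

The closest earlier results on the obstruction are qualitative. Bamberger, Heckel and Krahmer \cite{BHK} showed that two-layer ReLU networks without biases cannot approximate all homogeneous functions. Van Nuland \cite{vN} found an obstruction at infinity for bounded sigmoidal activations. For positive results in weighted spaces on unbounded domains, see \cite{AD,NS}. The exponent $\gamma_n$ is known from the following theorem.

\begin{theorem}[Siegel, {\cite[Theorem 2]{Si}}]\label{thm:Siegel}
For each probability measure $\nu$ on $S\times[-1,1]$ and each $N$, there is a probability measure $\nu'$ with at most $N$ atoms such that
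\[
\sup_{x\in B_1}\Big|\int(\omega\cdot x+b)_+^k\,d(\nu-\nu')(\omega,b)\Big|\le C_{n,k}N^{-1/\gamma_n}.
\]
\end{theorem}

Theorem \ref{thm:Siegel} does not give the upper bound in Theorem \ref{thm:B}, because the errors from the different dyadic ranges of biases add up. We refine the discrepancy method of Matou\v sek \cite{Ma} and Siegel so that the error from each range decays away from its own scale.

Lower bounds with the same exponent are known on the whole sphere. Bourgain, Lindenstrauss and Milman \cite{BLM} proved one for the approximation of the ball by zonotopes, and Mao and Xu \cite{MX} proved one for ${\rm ReLU}^k$ networks with quasi-uniform parameters. In our problem the parameters may cluster, the coefficients are arbitrary, and nothing is known about the network outside $B_R$. We therefore construct test functions that are supported in the ball and annihilate every neuron exactly.

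We apply the method to $\Max_n(x):=\max(0,x_1,\ldots,x_n)$. This function is not a two-layer ReLU network \cite{MB}, and Safran, Reichman and Valiant \cite{SRV} proved polynomial lower bounds for its approximation in $L^2$ on a cube. On growing domains the exact order depends on the parity of $n$.

\begin{theorem}\label{thm:C}
Let $k=1$ and $d=2\lfloor n/2\rfloor$. There are $A,\varepsilon_0>0$ such that
\[
N_{\Max_n}(\varepsilon,R)\asymp\varepsilon^{-2d/(d+3)}\log R
\qquad(0<\varepsilon<\varepsilon_0,\ R\ge\varepsilon^{-A}),
\]
with constants depending only on $n$.
\end{theorem}

For example, $\max(0,x_1,x_2)$ and $\max(0,x_1,x_2,x_3)$ both need width of order $\varepsilon^{-4/5}\log R$.

\begin{remark}
If $f\in\Y(\R^n)$ and $f_\infty=F$, then $f-F$ lies in the closure of $H$ by Lemma \ref{lem:dist} below. Hence the orders in Theorems \ref{thm:B} and \ref{thm:C} also hold for $f$, for $R\ge R_0(f,\varepsilon)$. We make no claim about the case $\varepsilon=\delta(f)$.
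\end{remark}

\begin{remark}
Let $\sigma$ be $k$-sigmoidal, that is, continuous with $\sigma(t)=t_+^k+o(|t|^k)$ as $|t|\to\infty$. Then $r^{-k}\sigma(rt)\to t_+^k$ in $\Y(\R)$ as $r\to\infty$, so all our upper bounds hold for $\sigma$ too. The lower bounds are asserted only for ${\rm ReLU}^k$.
\end{remark}

\section{Proof of Theorem \ref{thm:A}}

Let $\Pk$ denote the polynomials of degree at most $k$. They are spanned by $k$th powers of nonconstant affine functions, so $\Pk\subset\Sigma_C$ with $C=C(n,k)$. After reversing the orientation of some neurons, we can write any $g\in\Sigma_N$ as
\begin{equation}\label{eq:normal}
g(x)=p(x)+\sum_{(\omega,b)\in Z}c_{\omega,b}(\omega\cdot x-b)_+^k,
\end{equation}
where $p\in\Pk$, $Z\subset S\times[0,\infty)$ and $\#Z\le N$.

We will use Tchakaloff's theorem in the following form \cite{BT}. A compactly supported finite positive measure has the same integrals on $\Pk$ as some positive measure with at most $\dim\Pk$ atoms, and the atoms may be taken in any set of full measure.

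For a spherical harmonic $Y$ of degree $m$ on $S^{d-1}$, $d\ge2$, and for $\alpha>0$, the classical Funk--Hecke formula reads
\begin{equation}\label{eq:FH}
\begin{gathered}
\int_{S^{d-1}}(\theta\cdot\omega)_+^\alpha Y(\omega)\,d\omega=\lambda_{d,m}(\alpha)Y(\theta),\\
\lambda_{d,m}(\alpha)=\frac{\pi^{d/2}2^{-\alpha}\Gamma(\alpha+1)}{\Gamma(\frac{\alpha-m+2}2)\Gamma(\frac{\alpha+m+d}2)}.
\end{gathered}
\end{equation}
Put $E:=\{k+2,k+4,\ldots\}$. For $m\notin E$ we have $|\lambda_{d,m}(k)|\asymp(1+m)^{-k-d/2}$. For $m\in E$ we have $\lambda_{d,m}(k)=0$, and $\kappa_m:=2\lambda_{n,m}'(k)$ satisfies $|\kappa_m|\asymp m^{-k-n/2}$.

Let $\Lambda(t):=t^k\log|t|$, with $\Lambda(0)=0$. Differentiation of \eqref{eq:FH} in $\alpha$ gives
\[
\int_S\Lambda(\omega\cdot x)Y(\omega)\,d\omega=\kappa_m|x|^kY(x/|x|)\qquad(m\in E).
\]
No term in $\log|x|$ appears, because $Y$ is orthogonal to $\Pk$. For a homogeneous $F$ with harmonic components $F_m$, define distributions on $S$ by
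\[
\tau_F:=\sum_{m-k\text{ odd}}\lambda_{n,m}(k)^{-1}F_m,\qquad
\rho_F:=\sum_{m\in E}\kappa_m^{-1}F_m.
\]
The remaining components of $F$ form a homogeneous polynomial $p_F$. Thus $\delta(F)>0$ if and only if $\rho_F\ne0$. If $F$ is smooth, so are $\tau_F$ and $\rho_F$, and
\begin{equation}\label{eq:rep}
F(x)=p_F(x)+\int_S\tau_F(\omega)(\omega\cdot x)_+^k\,d\omega+\int_S\rho_F(\omega)\Lambda(\omega\cdot x)\,d\omega.
\end{equation}
Plane wave expansions with logarithmic kernels are classical; see \cite{John}.

The next proof uses the passage from $\R^n$ to $S^n$, as in Bach \cite{Bach}. We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\iota(x)=(x,1)/\langle x\rangle$.

\begin{lemma}\label{lem:dist}
The distance from $f\in\Y(\R^n)$ to $H$ equals $\delta(f)$.
\end{lemma}

\begin{proof}
The distance is at least $\delta(f)$, since $\delta\le\|\cdot\|_{\Y}$ and $\delta$ vanishes on $H$. If $p$ attains the minimum defining $\delta(f)$, then $f_\infty^\flat-p$ has norm $\delta(f)$, and subtracting it from $f$ makes $\delta$ zero. So it suffices to show that $\delta(f)=0$ implies $f\in\overline H$.

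A continuous function on a sphere is a uniform limit of linear combinations of its harmonic components. If it has no component with degree in $E$, then \eqref{eq:FH} and Riemann sums show that it is a uniform limit of linear combinations of functions $y\mapsto(z\cdot y)_+^k$. Applied on $S$, this gives $f_\infty\in\overline H$.

The function $\iota(x)\mapsto\langle x\rangle^{-k}(f-f_\infty)(x)$ tends to zero at the equator. It extends to a continuous function on $S^n$ of parity $(-1)^{k+1}$, to which the same observation applies. Since $\langle x\rangle^k(z\cdot\iota(x))_+^k\in H$, we get $f-f_\infty\in\overline H$.
\end{proof}

For $b>0$ put $\psi_b(t):=(t-b)_+^k+(-1)^k(-t-b)_+^k$. There are constants $c_\eta$ such that, uniformly in $\eta>0$ and $t\in\R$,
\begin{equation}\label{eq:log}
\int_\eta^\infty\psi_b(t)\frac{db}b=\Lambda(t)+c_\eta t^k+O(\eta|t|^{k-1}).
\end{equation}
Indeed, let $c=\int_0^1(1-(1-v)^k)\,dv/v$. For $t>\eta$ the integral equals
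\[
t^k\int_{\eta/t}^1(1-v)^k\frac{dv}v=t^k(\log(t/\eta)-c)+O(\eta t^{k-1}).
\]
For $0<t\le\eta$ it vanishes, while $t^k|\log(t/\eta)-c|\le C\eta t^{k-1}$. Negative $t$ follow by parity.

\begin{lemma}\label{lem:1d}
For $0<\varepsilon<1$ and $R\ge2$, there is a network $g$ on $\R$ of width at most $C\varepsilon^{-\gamma_1}\log(R/\varepsilon)$ with $|\Lambda(t)-g(t)|\le\varepsilon(1+|t|^k)$ for $|t|\le R$.
\end{lemma}

\begin{proof}
Cover $[\eta,R]$ by $O(K\log(R/\eta))$ consecutive intervals of the form $[a,(1+1/K)a]$, starting at $\eta$. On each of them replace $db/b$ in \eqref{eq:log} by Tchakaloff's measure. The function $b\mapsto\psi_b(t)=\pm(|t|-b)_+^k$ is a polynomial on every interval except the one containing $|t|$. That interval contributes an error of at most $2K^{-k-1}|t|^k$. Take $K\asymp\varepsilon^{-\gamma_1}$ and $\eta\asymp\varepsilon$.
\end{proof}

We next construct test functions with prescribed values on the neurons. The link with the Radon transform is familiar from \cite{OWSS}. Let $\mathcal D$ consist of the $\Phi\in C_c^\infty(S\times\R)$ with $\Phi(-\omega,-b)=(-1)^{k+1}\Phi(\omega,b)$. We regard $C_c^\infty(S\times(0,\infty))$ as a subspace of $\mathcal D$ by this symmetry. We denote $L^2$ Sobolev spaces by $W^t$, and put
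\[
s:=k+\frac{n+1}2,\qquad\|\mu\|_*:=\int_{\R^n}|\mu(x)|(1+|x|^k)\,dx.
\]

\begin{lemma}\label{lem:test}
For each $\Phi\in\mathcal D$ there is a unique $\mu_\Phi$ with $\|\mu_\Phi\|_*<\infty$ and
\begin{equation}\label{eq:test}
\int_{\R^n}(\omega\cdot x-b)_+^k\mu_\Phi(x)\,dx=\Phi(\omega,b)\qquad(\omega\in S,\ b\in\R).
\end{equation}
It annihilates $\Pk$ and has the following properties.
\begin{enumerate}
\item If $\Phi$ vanishes for $|b|>2$, then $\|\mu_\Phi\|_*\le C\|\Phi\|_{W^s}$.
\item Suppose that $\Phi$ vanishes for $|b|>L$, is a polynomial of degree at most $M$ in $\omega$, and satisfies $\int_\R\Phi(\omega,b)b^j\,db=0$ for $0\le j\le M$. Then $\mu_\Phi$ is supported in $B_L$.
\item If $\Phi\in C_c^\infty(S\times(0,\infty))$ and $F$ is homogeneous, then
\[
\int_{\R^n}F\mu_\Phi=2\Big\langle\rho_F,\int_0^\infty\Phi(\cdot,b)\frac{db}b\Big\rangle.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
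Uniqueness holds because $C_c(\R^n)\subset\overline H$. For existence, define $\tilde\Phi$ on $S^n$ by $\tilde\Phi((\omega,-b)/\langle b\rangle)=\langle b\rangle^{-k}\Phi(\omega,b)$, and by zero at the poles. It is smooth and has parity $(-1)^{k+1}$. By \eqref{eq:FH} there is a smooth $u$ of the same parity with
\[
\int_{S^n}(z\cdot y)_+^ku(y)\,dy=\tilde\Phi(z),\qquad\|u\|_{L^2}\le C\|\tilde\Phi\|_{W^s}.
\]
Put $\mu_\Phi(x)=2\langle x\rangle^{-n-1-k}u(\iota(x))$. The Jacobian of $\iota$ is $\langle x\rangle^{-n-1}$, so $\|\mu_\Phi\|_*\le C\|u\|_{L^1}$, which gives (1). Folding the integral onto the upper hemisphere, we obtain
\[
\Phi(\omega,b)=\int(\omega\cdot x-b)_+^k\mu_\Phi\,dx-\frac12\int(\omega\cdot x-b)^k\mu_\Phi\,dx.
\]
The last integral is a polynomial in $b$, and the other two terms tend to zero as $b\to+\infty$. Hence it vanishes identically. This proves \eqref{eq:test} and shows that $\mu_\Phi$ annihilates $\Pk$.

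For (2) we use the range and support theorems for the Radon transform \cite[Chapter I, \S2]{He}. Suppose that $\Theta\in C_c^\infty(S\times\R)$ is even, vanishes for $|b|>L$, and that for every $j\ge0$ the moment $\int\Theta(\omega,b)b^j\,db$ is the restriction of a homogeneous polynomial of degree $j$. These theorems say that $\Theta$ is then the Radon transform of a smooth $\mu$ supported in $B_L$.

Take $\Theta=(-1)^{k+1}\partial_b^{k+1}\Phi/k!$, which is even. Its $j$th moment vanishes for $j\le M$. For $j>M$ the moment has degree at most $M$ and parity $(-1)^j$, so it has the required form. The resulting $\mu$ satisfies \eqref{eq:test}, because $\int\Theta(\omega,t)(t-b)_+^k\,dt=\Phi(\omega,b)$. Thus $\mu=\mu_\Phi$.

Both sides of (3) are continuous in $F\in C(S)$, so we may assume that $F$ is smooth. The first two terms of \eqref{eq:rep} are annihilated by $\mu_\Phi$, since $\Phi(\cdot,0)=0$. By \eqref{eq:log} and Fubini's theorem, which applies as $\mu_\Phi=O(\langle x\rangle^{-n-1-k})$,
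\[
\int\Lambda(\omega\cdot x)\mu_\Phi(x)\,dx=\int_0^\infty\big(\Phi(\omega,b)+(-1)^k\Phi(-\omega,b)\big)\frac{db}b.
\]
Since $\rho_F$ has parity $(-1)^k$, this gives (3).
\end{proof}

Write $\mu^{(L)}(x):=L^{-n-k}\mu(x/L)$. Then $\mu_\Phi^{(L)}$ corresponds to $\Phi(\omega,b/L)$, and for homogeneous $F$,
\begin{equation}\label{eq:dil}
\int F\mu^{(L)}=\int F\mu,\qquad\|\mu^{(L)}\|_*=\int|\mu(x)|(L^{-k}+|x|^k)\,dx.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Part (1) follows from Lemma \ref{lem:dist}.

For the upper bound in (2), choose a smooth homogeneous $F$ with $\max_S|f_\infty-F|<\varepsilon/4$. Apply Tchakaloff's theorem to the positive and negative parts of $\rho_F\,d\omega$ on the cells of a fine partition of $S$. This replaces the last term of \eqref{eq:rep} by a finite sum $G(x)=\sum c_j\Lambda(\omega_j\cdot x)$, with an error less than $\varepsilon/4$ on $S$. Moreover $\sum c_j(\omega_j\cdot x)^k=0$, so $G$ is homogeneous. Hence $\delta(f-G)<\varepsilon/2$. We approximate $f-G$ by Lemma \ref{lem:dist}, and each term of $G$ by Lemma \ref{lem:1d}. This takes $O(\log R)$ neurons.

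We turn to the lower bound. By the Hahn--Banach theorem, there is a measure on $S$ of norm at most one that annihilates all harmonics with degree outside $E$ and gives $f_\infty$ the integral $\delta(f)$. Convolve it with the normalized kernel $(1+\theta\cdot\omega)^M$ for large $M$. We obtain a sum of harmonics
\[
P=\sum_{m\in E,\ m\le M}P_m,\qquad\|P\|_{L^1(S)}\le1,\qquad\int_Sf_\infty P>\varepsilon.
\]
Since $1/b$ is not a polynomial, some $\varphi\in C_c^\infty(1,2)$ is orthogonal to $1,b,\ldots,b^M$ and has $\int\varphi\,db/b=1$. Let $\mu=\mu_\Phi$, where $\Phi=\frac12\varphi(b)\sum\kappa_mP_m(\omega)$. By Lemma \ref{lem:test}, $\mu$ is supported in $B_2$, and $\int F\mu=\int_SFP$ for all homogeneous $F$. In other words, $v(t,\theta):=e^{(n+k)t}\mu(e^t\theta)$ is integrable on $\R\times S$ and satisfies $\int v(t,\theta)\,dt=P(\theta)$.

We average over scales, putting $\mu_T=T^{-1}\int_0^T\mu^{(e^t)}\,dt$. This replaces $v$ by the convolution $T^{-1}v*1_{[0,T]}$ in $t$. As $T\to\infty$,
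\[
T^{-1}\|v*1_{[0,T]}-P1_{[0,T]}\|_{L^1}\le2\iint|v(t,\theta)|\min(1,|t|/T)\,dt\,d\theta\to0.
\]
We can thus fix $T$ with $\int f_\infty\mu_T>\varepsilon\int|\mu_T||x|^k$. By \eqref{eq:dil} and dominated convergence, there is $r_0$ such that
\begin{equation}\label{eq:gap}
\int f\mu_T^{(r)}>\varepsilon\|\mu_T^{(r)}\|_*\qquad(r\ge r_0).
\end{equation}

Let $g$ be as in \eqref{eq:normal} with $\|f-g\|_R\le\varepsilon$, and let $[r,2e^Tr]\subset[r_0,R]$. Then $\mu_T^{(r)}$ is supported in $B_R$. If no point of $Z$ had its bias $b$ in $[r,2e^Tr]$, then $\mu_T^{(r)}$ would annihilate $g$, contradicting \eqref{eq:gap}. For large $R$ there are at least $c\log R$ disjoint intervals of this form, so $N\ge c\log R$.
\end{proof}

\section{Proof of Theorem \ref{thm:B}}

We begin with the lower bounds. The first lemma makes a test function compactly supported while keeping its exact vanishing on the neurons. Put $q:=k+n$, so that $q\ge s$. Distances in $S\times\R$ are measured in $\R^{n+1}$.

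\begin{lemma}\label{lem:loc}
There are $A_0,Q_0$, depending only on $n$ and $k$, with the following property. Let $Q\ge Q_0$ be an integer, let $L\ge Q^{A_0}$, and let $Z\subset S\times[0,\infty)$ have at most $Q$ points. Let $\Phi$ be smooth and supported in $S\times[1,2]$, with $\dist(\supp\Phi,Z)\ge1/Q$. Then some $\Psi\in\mathcal D$ vanishes on $Z$ and satisfies
\[
\supp\mu_\Psi\subset B_L,\qquad\|\mu_\Psi-\mu_\Phi\|_*\le Q^{-1}\|\Phi\|_{W^{q+1}}.
\]
\end{lemma}

\begin{proof}
Normalize $\|\Phi\|_{W^{q+1}}=1$. We first make $\Phi$ a polynomial in $\omega$. For $z\in S\times[1,2]$ put
\[
\Pi(z):=\prod_{\zeta\in Z\cap(S\times[1,2])}\Big(1-\big(1-\tfrac16|z-\zeta|^2\big)^{Q^3}\Big).
\]
Each factor takes values in $[0,1]$, and its derivatives of order $j$ are $O(Q^{3j})$. Hence $\|\Pi\|_{C^q}\le CQ^{4q}$. On $\supp\Phi$, the function $1-\Pi$ and its derivatives up to order $q$ are $O(Q^{4q}e^{-Q/6})$.

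Let $\Phi'$ be the projection of $\Phi$ onto the harmonics in $\omega$ of degree at most $Q^{4q+2}$. It is supported in $S\times[1,2]$, and $\|\Phi'-\Phi\|_{W^q}\le CQ^{-4q-2}$. Then $\Phi_1:=\Phi'\Pi$ vanishes on $Z$, has degree at most $M:=Q^{4q+3}$ in $\omega$, and satisfies
\[
\|\Phi_1-\Phi\|_{W^q}\le\|(\Phi'-\Phi)\Pi\|_{W^q}+\|\Phi(1-\Pi)\|_{W^q}\le CQ^{-2}.
\]

We extend $\Phi_1$ to an element of $\mathcal D$, and cancel its moments at the scale $L$. Choose an even $w\in C_c^\infty(-1,1)$ with $0\le w\le1$ that vanishes at $b/L$ for all $(\omega,b)\in Z$ and satisfies
\[
|\{t\in[-1,1]:w(t)\ne1\}|\le(M+1)^{-2},\qquad\|w\|_{C^q}\le C(QM^2)^q.
\]
For polynomials $p$ of degree at most $M$, expansion in Legendre polynomials gives $\|p\|_\infty^2\le\frac12(M+1)^2\|p\|_2^2$ on $[-1,1]$. Hence $\int wp^2\ge\frac12\|p\|_2^2$. So for each $\omega$ there is a unique polynomial $u_\omega$ of degree at most $M$ with
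\[
\int w(t)u_\omega(t)p(t)\,dt=\int\Phi_1(\omega,Lt)p(t)\,dt\qquad(\deg p\le M).
\]
Taking $p=u_\omega$ gives $\|u_\omega\|_2\le CML^{-1}\|\Phi_1(\omega,\cdot)\|_2$.

The map $\Phi_1(\omega,\cdot)\mapsto u_\omega$ is linear, independent of $\omega$, and commutes with reflection. Therefore $\Phi_2(\omega,t):=w(t)u_\omega(t)$ belongs to $\mathcal D$ and has degree at most $M$ in $\omega$, and the last estimate also holds for derivatives in $\omega$. With Markov's inequality $\|p'\|_\infty\le M^2\|p\|_\infty$, we get $\|\Phi_2\|_{W^q}\le Q^{C_1}L^{-1}$ for some $C_1=C_1(n,k)$.

Set $\Psi(\omega,b):=\Phi_1(\omega,b)-\Phi_2(\omega,b/L)$. It vanishes on $Z$ and meets the hypotheses of Lemma \ref{lem:test}(2). By Lemma \ref{lem:test}(1) and \eqref{eq:dil},
\[
\|\mu_\Psi-\mu_\Phi\|_*\le CQ^{-2}+CQ^{C_1}L^{-1}.
\]
It remains to take $A_0=C_1+2$ and $Q_0$ large.
\end{proof}

As in lower bounds for cubature formulas, we now cut holes around the parameters of the neurons.

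\begin{lemma}\label{lem:lower}
Let $F$ be homogeneous with $\rho_F\ne0$. There are $c,A,\varepsilon_0>0$ such that
\[
N_F(\varepsilon,R)\ge c\,\varepsilon^{-\gamma_d}\log R\qquad(0<\varepsilon<\varepsilon_0,\ R\ge\varepsilon^{-A})
\]
holds with $d=1$. It holds with $d=n$ if $\rho_F$ agrees with a nowhere vanishing continuous function on some nonempty open set.
\end{lemma}

\begin{proof}
Let $g\in\Sigma_N$ satisfy $\|F-g\|_R\le\varepsilon$, and put $J=\lfloor\frac12\log_2R\rfloor$. Since $\gamma_d<2$, we may assume $N\le\varepsilon^{-2}J$. Put $K=\lfloor N/J\rfloor+1\le2\varepsilon^{-2}$. For some $0\le i<J$, at most $K$ of the points in \eqref{eq:normal} have bias in $[2^i,2^{i+1})$. Replace $g$ by $2^{-ik}g(2^i\cdot)$. By homogeneity we now have $\|F-g\|_{\sqrt R}\le\varepsilon$, and $Z_1:=Z\cap(S\times[1,2))$ has at most $K$ points.

Let $h=c_0K^{-1/d}$, where $c_0<1/6$ is a small constant depending on $F$. Let $U\subset S\times\R$ be the closed $3h$-neighborhood of $Z_1$, so $|U|\le CKh^n$. Mollification gives a smooth $\chi$ with $0\le\chi\le1$ that vanishes within distance $h$ of $Z_1$, equals $1$ outside $U$, and has derivatives of order $j$ bounded by $C_jh^{-j}$. Fix $v\in C^\infty(S)$ with $\langle\rho_F,v\rangle=1$, and a nonnegative $\varphi\in C_c^\infty(\frac54,\frac74)$ with $\int\varphi\,db/b=1$. We construct $\Phi$, supported in $\supp(\varphi\chi)$, such that
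\begin{equation}\label{eq:holes}
\int F\mu_\Phi\ge1,\qquad\|\Phi\|_{W^s}\le CK^{1/\gamma_d},\qquad\|\Phi\|_{W^{q+1}}\le CK^{q+1}.
\end{equation}

If $d=n$, we choose $v$ supported in the given open set and put $\Phi=v\varphi\chi$. Lemma \ref{lem:test}(3) gives $\int F\mu_\Phi\ge2-C|U|\ge1$ for small $c_0$. We have $\|\Phi\|_{W^j}\le C_jh^{-j}$ for integers $j$, and by interpolation also for $j=s$. Since $s/n=1/\gamma_n$, \eqref{eq:holes} follows.

If $d=1$, let $\ell(\omega)$ be the measure of $\{b:(\omega,b)\in U\}$. Then $\ell\le6Kh=6c_0<1$. For small $c_0$ the function $D(\omega):=\int\varphi\chi\,db/b$ is at least $1/2$. We put $\Phi=v\varphi\chi/D$. Then $\int\Phi\,db/b=v$, so $\int F\mu_\Phi=2$. The derivatives of order $j\ge0$ of $D-1$ are $O(h^{-j}\ell)$. Hence those of $\Phi-v\varphi$ are $O(h^{-j}(1_U+\ell))$. As $\int_S\ell^2\le|U|$, we obtain
\[
\|\Phi-v\varphi\|_{W^j}\le C_jh^{-j}(Kh^n)^{1/2}
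\]
for integers $j$, and by interpolation for $j=s$. For $j=s$ the right side is $CK^{k+1}$, and \eqref{eq:holes} follows again.

In both cases $\dist(\supp\Phi,Z)\ge h$. Take $L=\sqrt R$ and $Q=\lfloor L^{1/A_0}\rfloor$. If $A$ is large and $\varepsilon_0$ is small, then
\[
Q\ge\max\big\{Q_0,\ N,\ h^{-1},\ (1+2\|F\|_{\Y})\|\Phi\|_{W^{q+1}}\big\},
\]
because the right side is at most $C\varepsilon^{-2q-2}\log R$. The function $\mu_\Psi$ of Lemma \ref{lem:loc} is supported in $B_{\sqrt R}$ and annihilates $g$. Therefore
\[
\frac12\le\int F\mu_\Psi=\int(F-g)\mu_\Psi\le\varepsilon(\|\mu_\Phi\|_*+1)\le C\varepsilon K^{1/\gamma_d}.
\]
Thus $K\ge c\varepsilon^{-\gamma_d}$. Since $N\ge J(K-1)$, the lemma follows.
\end{proof}

For the upper bound we need the partial coloring lemma. The form below follows from \cite[Theorem 4]{LM} by compactness of the cube.

\begin{lemma}[Lovett--Meka]\label{lem:LM}
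Let $I$ be a finite set and $(v_j)$ a countable family in $\R^I$. Let $c_j\ge0$ be thresholds with $\sum_je^{-c_j^2/16}\le\#I/16$. Then some $\xi\in[-1,1]^I$ has at least half of its coordinates in $\{-1,1\}$ and satisfies $|\xi\cdot v_j|\le c_j|v_j|$ for all $j$.
\end{lemma}

Put $\beta:=1/(2n^2)$. The next lemma has the rate of Theorem \ref{thm:Siegel}, with a gain for affine functions that depend weakly on one coordinate. The repeated thinning of the support in its proof follows \cite{Ma,Si}. The gain comes from using several anisotropic partitions at once.

\begin{lemma}\label{lem:disc}
Let $1\le d\le n$ and $N\ge1$, and let $p$ be measurable on $[0,1]^d$ with $|p|\le1$. There is a signed measure $\nu$ on $[0,1]^d$, with at most $CN$ atoms and total variation at most one, such that $\nu-p\,dz$ annihilates $\Pk$ and
\[
\Big|\int(y_0+y\cdot z)_+^k\,(d\nu-p\,dz)\Big|\le CN^{-1/\gamma_d}|y|^{k-\beta}\Big(\min_{1\le i\le d}|y_i|+\frac{|y|}N\Big)^\beta
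\]
for all $y_0\in\R$ and $y\in\R^d$. Here $C=C(n,k)$.
\end{lemma}

\begin{proof}
We may assume $p\ge0$. It suffices to treat $\ell(z)=y_0+y\cdot z$ with $\max_i|y_i|=1$ and $|y_0|\le d$, since for larger $|y_0|$ the function $\ell_+^k$ is a polynomial on the cube.

For each integer $m\ge0$ with $2^m\le N^{1/d}$, let $h_m$ be the largest power of two not exceeding $(2^{m/2}N)^{-1/d}$. Note that $h_m\le2^{-m}$. For $1\le i\le d$, let $\mathcal B_{i,m}$ be the partition of the cube into dyadic boxes with side $2^mh_m$ in direction $i$ and side $h_m$ in the other directions. It has at most $C2^{-m/2}N$ boxes.

Let $\mathcal L_{i,m}$ be the set of normalized $\ell$ with $|y_i|\le2^{-m}$. Each such $\ell$ oscillates by at most $dh_m$ on each box of $\mathcal B_{i,m}$. In the coordinates $(y_0,y)$, the set $\mathcal L_{i,m}$ is a union of at most $2d$ bounded boxes of dimension $d$, each having a side of length $2^{1-m}$ when $m\ge1$. So for every $l\ge0$ it contains a $2^{-l}h_m$-net $\mathcal A_{i,m,l}$, for the supremum norm on the cube, with
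\begin{equation}\label{eq:net}
\#\mathcal A_{i,m,l}\le C2^{dl}2^{-m/2}N.
\end{equation}

Call a positive finitely supported measure \emph{admissible} if its atoms avoid the boundaries of all these boxes and it agrees with $p\,dz$ on $\Pk$ on every box. Applying Tchakaloff's theorem on the cells of a very fine dyadic grid gives admissible measures whose error is arbitrarily small, uniformly over normalized $\ell$.

We claim that for a suitable $C_0$, an admissible $\nu$ with $T>C_0N$ atoms can be replaced by an admissible $\nu'$ with at most $7T/8$ atoms such that, for all $i$ and $m$,
\begin{equation}\label{eq:step}
\Big|\int\ell_+^k\,d(\nu'-\nu)\Big|\le CT^{-1/2}h_m^{k+1/2}\qquad(\ell\in\mathcal L_{i,m}).
\end{equation}

Let $\nu$ have masses $w_j$ at points $z_j$. The set $I=\{j:w_j\le2/T\}$ has at least $T/2$ elements. Fix $i,m$, and for $\ell\in\mathcal L_{i,m}$ define
\[
r_\ell(z):=\ell(z)_+^k-\min\{1,\ell(z_B)_+/h_m\}\,\ell(z)^k\qquad(z\in B\in\mathcal B_{i,m}),
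\]
where $z_B$ is the center of $B$. This vanishes on $B$ if $|\ell(z_B)|>dh_m$. If $\|\ell-\ell'\|_\infty\le h_m$, then $r_\ell$ and $r_{\ell'}$ are supported on boxes lying in $\{|\ell|\le Ch_m\}$. These boxes have total volume $O(h_m)$, and hence $\nu$-mass $O(h_m)$. On them,
\[
|r_\ell|\le Ch_m^k,\qquad|r_\ell-r_{\ell'}|\le Ch_m^{k-1}\|\ell-\ell'\|_\infty.
\]
Thus the vectors $v_\ell:=(w_jr_\ell(z_j))_{j\in I}$ satisfy
\begin{equation}\label{eq:vec}
|v_\ell|\le CT^{-1/2}h_m^{k+1/2},\qquad|v_\ell-v_{\ell'}|\le CT^{-1/2}h_m^{k-1/2}\|\ell-\ell'\|_\infty.
\end{equation}

We apply Lemma \ref{lem:LM} to the following vectors, for all $i,m$ together:
\begin{itemize}
\item $(w_ju(z_j)1_B(z_j))_{j\in I}$ for $B\in\mathcal B_{i,m}$ and monomials $u\in\Pk$, with threshold $0$;
\item $v_\ell$ for $\ell\in\mathcal A_{i,m,0}$, with threshold $0$;
\item $v_\ell-v_{\ell'}$ for $\ell\in\mathcal A_{i,m,l}$ and $l\ge1$, where $\ell'$ is a chosen nearest point of $\mathcal A_{i,m,l-1}$, with threshold $4\sqrt{(d+1)l}$.
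\end{itemize}
By \eqref{eq:net}, the sum in that lemma is at most $CN$, which is at most $T/32$ if $C_0$ is large. After changing the sign of $\xi$ if necessary, at least $T/8$ of its coordinates equal $-1$. Define $\nu'$ by replacing $w_j$ with $(1+\xi_j)w_j$ for $j\in I$.

The first family of constraints shows that $\nu'$ is admissible and that the left side of \eqref{eq:step} equals $|\xi\cdot v_\ell|$. For a net point $\ell$, we follow the chain of nearest points down to level $0$. Then \eqref{eq:vec} gives \eqref{eq:step}, since $\sum2^{-l}\sqrt l<\infty$. The net points are dense in $\mathcal L_{i,m}$, so the claim follows.

Repeat this step until at most $C_0N$ atoms remain. The errors are dominated by a geometric series, and on $\mathcal L_{i,m}$ their sum is at most
\[
CN^{-1/2}h_m^{k+1/2}\le CN^{-1/\gamma_d}2^{-m(2k+1)/(4d)}.
\]
Given $\ell$, choose $i$ minimizing $|y_i|$, and take the largest permitted $m$ with $|y_i|\le2^{-m}$. Then $2^{-m}\le2(|y_i|+1/N)^{1/d}$. Since $(2k+1)/(4d^2)\ge\beta$, the proof is complete.
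\end{proof}

The gain lets us sum the errors over all scales.

\begin{lemma}\label{lem:block}
Let $a(u)=a_0+\sum_{i=1}^{n-1}u_ia_i$ for $u\in[0,1]^{n-1}$, where $a_i\in\R^n$ and $|a_i|\le1$. Put $\vartheta=\min_{i\ge1}|a_i|$. Let $|p(u)|\le1$ and $N\ge1$.
\begin{enumerate}
\item Some $g\in\Sigma_{CN}$ satisfies
\[
\Big\|\int p(u)(a(u)\cdot x)_+^k\,du-g\Big\|_{\Y}\le CN^{-1/\gamma_{n-1}}(\vartheta+N^{-1})^{\beta/2}.
\]
\item For $0<\eta<1$ and $R\ge2$, some $g$ of width at most $CN\log(R/\eta)$ satisfies
\[
\Big\|\int p(u)\Lambda(a(u)\cdot x)\,du-g\Big\|_R\le CN^{-1/\gamma_n}(\vartheta+N^{-1})^{\beta/2}+C\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Lemma \ref{lem:disc} with $d=n-1$ and $y_i=a_i\cdot x$. For (2), put
\[
G(x):=\int_{[0,1]^{n-1}}\int_1^2p(u)\psi_b(a(u)\cdot x)\frac{db}b\,du.
\]
Lemma \ref{lem:disc}, with $d=n$, $z=(u,b-1)$ and density $p(u)/b$, replaces $G$ by some $G_N\in\Sigma_{CN}$. The error $e=G-G_N$ vanishes for $|x|\le1/n$. For $|x|\ge1/n$ we have
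\begin{equation}\label{eq:two}
\frac{|e(x)|}{|x|^k}\le CN^{-1/\gamma_n}\big(\min(\vartheta,|x|^{-1})+N^{-1}\big)^\beta,
\qquad\frac{|e(x)|}{|x|^k}\le\frac C{|x|}.
\end{equation}
The first bound is Lemma \ref{lem:disc} with $y=(\pm a_1\cdot x,\ldots,\pm a_{n-1}\cdot x,-1)$. The second holds because $\psi_b(t)=t^k+O((1+|t|)^{k-1})$ for $1\le b\le2$, and $(a(u)\cdot x)^k$ is integrated exactly.

Let $t$ run over the numbers $2^{-j}|x|$, $j\in\mathbb Z$. For the $O(\log2N)$ values with $1/n\le t\le N^{1+1/\gamma_n}$, we use the first bound in \eqref{eq:two}, whose last factor is at most $(\vartheta/t)^{\beta/2}+N^{-\beta}$. For larger $t$ we use the second bound. This gives
\[
\sum_{j\in\mathbb Z}2^{jk}|e(2^{-j}x)|\le CN^{-1/\gamma_n}(\vartheta+N^{-1})^{\beta/2}|x|^k.
\]
Now $2^{jk}G(2^{-j}x)$ is the integral defining $G$ with $b$ ranging over $[2^j,2^{j+1}]$. Add the networks $2^{jk}G_N(2^{-j}x)$ over all $j$ with $\eta/2<2^j\le nR$. Larger biases contribute nothing on $B_R$. By \eqref{eq:log}, subtracting a polynomial from this sum gives the required $g$.
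\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Both lower bounds follow from Lemma \ref{lem:lower}.

Let $F$ be smooth. In \eqref{eq:rep}, project $S$ radially onto the $2n$ faces of a small cube centered at the origin. Since $\Lambda(ct)=c^k\Lambda(t)+(c^k\log c)t^k$ for $c>0$, this writes $F$ as a polynomial plus a finite linear combination of the integrals in Lemma \ref{lem:block}. Take $N\asymp\varepsilon^{-\gamma_n}$ and $\eta\asymp\varepsilon$. As $\gamma_{n-1}<\gamma_n$, we get $N_F(\varepsilon,R)\le C\varepsilon^{-\gamma_n}\log R$ for $R\ge1/\varepsilon$.

Finally, $F_*$ is homogeneous because a difference of order $k+1$ annihilates polynomials of degree $k$. It satisfies $F_*^\flat=F_*$ and is not smooth at $(0,1,0,\ldots,0)$, so $\delta(F_*)>0$. Lemma \ref{lem:1d}, applied to its $k+2$ terms, gives $N_{F_*}(\varepsilon,R)\le C\varepsilon^{-\gamma_1}\log R$ for $R\ge1/\varepsilon$.
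\end{proof}

\section{Proof of Theorem \ref{thm:C}}

In this section $k=1$. We use the Fourier transform $\hat F(\xi)=\int F(x)e^{-ix\cdot\xi}\,dx$ in the sense of distributions. If $F$ is homogeneous, then $\hat F$ has degree $-n-1$, so it defines a distribution $\hat F|_S$ on $S$.

\begin{lemma}\label{lem:FT}
Up to nonzero factors depending only on $n$, the distributions $\tau_F$ and $\rho_F$ are the even and odd parts of $\hat F|_S$, respectively.
\end{lemma}

\begin{proof}
By Bochner's formula \cite[Chapter IV, \S4]{SW}, continued analytically in the degree, the map $F\mapsto\hat F|_S$ multiplies harmonics of degree $m$ by
\[
2^{n+1}\pi^{n/2}i^{-m}\,\Gamma\big(\tfrac{m+n+1}2\big)\big/\Gamma\big(\tfrac{m-1}2\big).
\]
This vanishes for $m=1$. By the reflection formula,
\[
\lambda_{n,m}(\alpha)=\pi^{n/2-1}2^{-\alpha}\Gamma(\alpha+1)\sin\big(\tfrac{\pi(m-\alpha)}2\big)\,\Gamma\big(\tfrac{m-\alpha}2\big)\big/\Gamma\big(\tfrac{m+n+\alpha}2\big).
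\]
For even $m$ we have $\sin(\pi(m-1)/2)=i^{m-2}$, and for $m\in E$ we have $\cos(\pi(m-1)/2)=i^{m-1}$. So the product of the multiplier with $\lambda_{n,m}(1)$ in the first case, and with $\kappa_m$ in the second, is a nonzero constant.
\end{proof}

For $\xi\in\R^n$ we write $\xi_0:=-(\xi_1+\cdots+\xi_n)$.

\begin{lemma}\label{lem:max}
Where $\xi_0\xi_1\cdots\xi_n\ne0$, we have $\widehat{\Max_n}(\xi)=i^{n-1}(\xi_0\xi_1\cdots\xi_n)^{-1}$. Moreover, for all small $\eta>0$ there is a smooth homogeneous $F$ with
\[
\max_S|F-\Max_n|\le C\eta,\qquad|\tau_F(\omega)|+|\rho_F(\omega)|\le C\prod_{l=0}^n(|\omega_l|+\eta)^{-1}.
\]
\end{lemma}

\begin{proof}
For $1\le j\le n$, the derivative $\partial_j\Max_n$ is the indicator of the cone generated by $(1,\ldots,1)$ and the vectors $-e_l$, $l\ne j$. These generators have determinant $\pm1$. Integrating along them gives
\begin{equation}\label{eq:cone}
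i\xi_j\widehat{\Max_n}(\xi)=i^n\prod_{0\le l\le n,\ l\ne j}(\xi_l+i0)^{-1},
\end{equation}
and the first assertion follows.

Let $F$ be the convolution of $\Max_n$ on $S$ with a normalized kernel $c_\eta\chi(|\theta-\omega|^2/\eta^2)$, where $\chi\in C_c^\infty(\R)$ is nonnegative and $\chi(0)>0$. The bound on $F-\Max_n$ holds because $\Max_n$ is Lipschitz. The convolution acts by multipliers on harmonics. So by Lemma \ref{lem:FT} it suffices to bound the convolution of $\widehat{\Max_n}|_S$ by the stated product, which is even.

Fix $\theta\in S$, put $V=\{0\le l\le n:\theta_l=0\}$, and choose $j\ge1$ outside $V$. The functions $u_l=\omega_l$, $l\in V$, are part of a coordinate system on $S$ near $\theta$. By \eqref{eq:cone}, $\widehat{\Max_n}|_S$ is there a smooth function times $\prod_{l\in V}(u_l+i0)^{-1}$. After the substitution $u=u^*+\eta v$, the convolution at a nearby point $u^*$ takes the form
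\[
\eta^{-\#V}\Big\langle\prod_{l\in V}(v_l+u_l^*/\eta+i0)^{-1},\ \phi(v)\Big\rangle,
\]
where $\phi$ stays in a bounded subset of $C_c^\infty(\R^{n-1})$. The distributions $(1+|t|)(v+t+i0)^{-1}$, $t\in\R$, form a bounded family on the line, and so do their tensor products on $\R^{n-1}$. Hence the convolution is $O(\prod_{l\in V}(|u_l^*|+\eta)^{-1})$. The factors with $l\notin V$ in the stated product are bounded below, and finitely many such neighborhoods cover $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
If $n$ is even, then $(\xi_0\cdots\xi_n)^{-1}$ is odd. By Lemmas \ref{lem:FT} and \ref{lem:max}, $\rho_{\Max_n}$ is continuous and nonzero on an open set. Lemma \ref{lem:lower} gives the lower bound with exponent $\gamma_n$. If $n$ is odd, restriction to $x_n=0$ gives it with exponent $\gamma_{n-1}$.

For the upper bound we first show that, for every $n\ge2$, small $\varepsilon$ and $R\ge1/\varepsilon$,
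\begin{equation}\label{eq:parts}
N_{\Max_n-\Max_n^\flat}(\varepsilon,R)\le C\varepsilon^{-\gamma_{n-1}},\qquad
N_{\Max_n^\flat}(\varepsilon,R)\le C\varepsilon^{-\gamma_n}\log R.
\end{equation}
Let $N$ be large, $L=\lceil3\log_2N\rceil$ and $\eta=2^{-L}$. Take $F$ from Lemma \ref{lem:max}. The two integrals in \eqref{eq:rep} represent $F-F^\flat$ and $F^\flat-p_F$.

Split $S$ according to the indices $j,j'$ of the largest and second largest of $|\omega_0|,\ldots,|\omega_n|$, and according to the sign of $\omega_j$. Project each piece radially to the hyperplane $\xi_j=\pm1$. On its image $|\xi_{j'}|\ge1/n$, and $u=(\xi_l)_{l\ne j,j'}\in[-1,1]^{n-1}$ are affine coordinates. In these coordinates, and modulo $\mathcal P_1$, both integrals have densities bounded by $C\prod_l(|u_l|+\eta)^{-1}$.

Cut each coordinate interval at $0$ and at $\pm2^{-l}$, $1\le l\le L$. On each resulting box the densities are at most $C$ divided by the volume of the box. After rescaling, a box whose shortest side is $2^{-l}$ contributes bounded multiples of the integrals in Lemma \ref{lem:block}, with $\vartheta\le C2^{-l}$. There are at most $Cl^n$ such boxes. We apply that lemma to each of them with $N_l=\lceil Nl^{-n-2}\rceil$ in place of $N$. Then $\sum_{l\le L}l^nN_l\le CN$. For $\gamma\in\{\gamma_{n-1},\gamma_n\}$ we have $1/\gamma\le2$, so the total error is at most
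\[
CN^{-1/\gamma}\sum_{l=1}^Ll^{3n+4}\Big(2^{-l}+\frac{L^{n+2}}N\Big)^{\beta/2}+CL^{n+1}\eta\le CN^{-1/\gamma}.
\]
The total widths are $O(N)$ and $O(N\log(RN))$, respectively. This proves \eqref{eq:parts}, and with it the theorem for even $n$.

Let $n$ be odd, and set $x_0=0$. By inclusion and exclusion,
\[
2\Max_n^\flat(x)=\max_{0\le l\le n}x_l+\min_{0\le l\le n}x_l
=\sum_{\emptyset\ne I\subsetneq\{0,\ldots,n\}}(-1)^{\#I-1}\max_{l\in I}x_l.
\]
The term with $I=\{0,\ldots,n\}$ has cancelled because $n+1$ is even. Each remaining maximum is a linear function plus the composition of $\Max_{n-1}$ with a linear map. Such a composition changes $\varepsilon$ and $R$ only by constant factors. The even case therefore gives $N_{\Max_n^\flat}(\varepsilon,R)\le C\varepsilon^{-\gamma_{n-1}}\log R$. Together with the first estimate in \eqref{eq:parts}, this completes the proof.
\end{proof}

\end{document}
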